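# An optimal shift splitting method for nonsymmetric saddle point problems with randomly oriented blocks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Splitting methods for saddle point problems work separately with the symmetric part of the (1,1)-block, with its skew-symmetric part and with the constraint. We determine the best method of this kind, and its parameters, when these pieces are rotated by independent Haar orthogonal matrices of large order $n$. More generally, the (1,1)-block may be a sum of any fixed number of bounded, possibly nonnormal, positive semidefinite pieces, one uniformly positive definite and none close to a scalar matrix. The ratio $m/n$, where $m$ is the number of constraints, stays away from 0 and 1. The shifts are the unique positive solution of a system of trace equations. For every order of at most $n^{1/8}$ solves we compute the error in the primal variable up to a factor $1+o(1)$, with high probability. No adaptive or randomized algorithm that accesses the pieces in the same order does better. For a (1,1)-block $\nu H+S$, where $H$ is well conditioned and $S$ has rank proportional to $n$ and nonzero singular values of order one, we obtain a threshold. The optimal number of constraint solves per digit is of order $1$, $\nu^{-2/3}$ or $\nu^{-1}$, according as $(m+\operatorname{rank}S)/n$ is fixed below, at or above 1.

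**Keywords:** saddle point problem; shift-HSS splitting; optimal parameters; average-case complexity; lower bound

**Mathematics Subject Classification:** 65F10, 65F08, 60B20, 68Q25

## 1. Introduction

We study iterative methods for the saddle point system

$$\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}.\tag{1.1}$$

Here $B\in\mathbb R^{n\times m}$ has rank $m$, and $A=H+S\in\mathbb R^{n\times n}$ has a positive definite symmetric part $H$ and a skew-symmetric part $S$. Applications are surveyed in [1].

Without a constraint, the HSS method [2] alternates shifted solves with $H$ and $S$, and its convergence factor has a bound independent of $S$. Related methods for (1.1) include the shift-splitting methods [3, 4] and the Uzawa-HSS method [5]. Huang [6] combined these ideas in the generalized shift-HSS (SFHSS) preconditioner

$$\mathcal P_{SFHSS}=\frac14\begin{pmatrix}\frac1\alpha(\alpha I+2H)(\alpha I+2S)&2B\\-2B^T&\beta B^TB\end{pmatrix}.\tag{1.2}$$

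Because of the block $\beta B^TB$, elimination of $v$ leaves three pieces: $H$, $S$ and the orthogonal projector onto the range of $B$. In [6], sufficient conditions for convergence are given, and $\alpha$ is estimated by a trace formula obtained from a Frobenius norm, as in [7]. The experiments there show iteration counts that do not grow as the viscosity decreases.

This raises three questions. Which shifts are optimal? What is the best way to combine operations with the three pieces? Does the insensitivity of HSS to the size of $S$ survive the constraint? The pieces do not commute, so the answers depend on their relative position. We answer the questions when that position is uniformly random.

We allow $A=A_1+\dots+A_q$. The pieces are bounded and positive semidefinite, $A_1$ is uniformly positive definite, no piece is close to a scalar matrix, and $m/n$ stays away from 0 and 1. We introduce a trace-balanced splitting (TBS) method, whose shifts always exist and are unique (Theorem 2.1). For independently rotated pieces and large $n$, the following hold with high probability.

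1. After $k\le n^{1/8}$ solves, in any fixed order, the squared error in $u$ is at most $(1+o(1))E$, where $E$ is given by a scalar recursion (Theorem 3.1). The same recursion bounds the spectral radius of the cyclic iteration (Corollary 3.1).
2. Every algorithm that makes $k\le n^{1/8}$ calls to individual pieces has squared error at least $(1-o(1))E$, for the order it uses (Theorem 4.1). Thus variable shifts, Krylov acceleration, transposes and arbitrary functions of the pieces bring no gain.
3. For $A=\nu H+S$, under the spectral assumptions of Section 5, the optimal number of constraint solves has a threshold at $m+\operatorname{rank}S=n$. It is bounded in $\nu$ below the threshold and grows like $\nu^{-1}$ above it (Theorem 5.1).

Several ingredients are known. Our trace equations are the subordination equations of free probability, which Belinschi and Bercovici [8] treat as a holomorphic fixed point problem. The expansion of an inverse in alternating products of trace-free factors goes back to Haagerup [9]. Lehner [10] used it for sums of free operators, with the summability condition that appears below as $\Delta>0$.

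Trace-free steps also underlie orthogonal and vector approximate message passing [11, 12], whose relation to the Peaceman–Rachford method is discussed in [13]. For symmetric pieces, our update has the form of expectation propagation [14] with frozen scalar precisions. We borrow from this literature the device of conditioning a Haar matrix on earlier products.

The closest optimality results are those of Montanari and Wu [15] and of Dudeja, Liu and Ma [16]. They concern estimation problems with one random matrix and a fixed number of steps. Optimal first-order methods for sketched least squares problems are given in [17], and worst-case lower bounds for matrix-vector algorithms in [18]. Here there are arbitrarily many nonsymmetric pieces and a constraint, and the algorithm may choose the order of its calls. The bounds also have small *relative* error for polynomially many steps, so they remain sharp when the error is far below every power of $1/n$.

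Section 2 defines the method and its shifts. Section 3 analyzes its convergence, and Section 4 proves its optimality. Section 5 treats the dependence on the viscosity, and Section 6 concludes.

## 2. The TBS iteration method and its implementation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\tau(X)=\operatorname{tr}(X)/n$. Fix $q\ge1$ and $0<\mu\le1/2$.

**Assumption 2.1.** We have $A=A_1+\dots+A_q$, where

$$A_i+A_i^T\succeq0,\qquad\|A_i\|\le1/\mu,\qquad\|A_i-\tau(A_i)I\|_F\ge\mu\sqrt n\qquad(1\le i\le q).$$

Moreover, $A_1+A_1^T\succeq2\mu I$, the matrix $B$ has rank $m$, and $\mu\le m/n\le1-\mu$.

Nothing is assumed about the size of the singular values of $B$. The setting of (1.2) is $q=2$, $A_1=H$, $A_2=S$. The letters $c,K$ denote positive constants that may change from line to line. In Sections 2–4 these constants, those implicit in $O(\cdot)$, and the meaning of "large $n$" depend only on $\mu$ and $q$.

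We call the constraint piece 0, and put

$$\Pi=I-B(B^TB)^{-1}B^T,\qquad R_0(\alpha)=\alpha^{-1}\Pi,\qquad R_i(\alpha)=(\alpha I+A_i)^{-1}\quad(i\ge1).$$

The shifts $\alpha_0,\dots,\alpha_q$ and the number $\sigma$ are defined by the trace equations

$$\tau(R_i(\alpha_i))=\frac1\sigma\quad(0\le i\le q),\qquad\sum_{i=0}^q\alpha_i=q\sigma.\tag{2.1}$$

With $R_i=R_i(\alpha_i)$, set

$$\sigma_i=\sigma-\alpha_i,\quad C_i=\sigma R_i-I,\quad s_i=\tau(C_i^TC_i),\quad\theta_i=\frac{s_i}{1+s_i},\quad\Delta=1-\sum_{i=0}^q\theta_i.\tag{2.2}$$

Thus $\tau(C_i)=0$ and $\sum_i\sigma_i=\sigma$.

**Method 2.1.** (The TBS method) Choose an order $i_1,i_2,\dots\in\{0,\dots,q\}$. Start with $x_0=\dots=x_q=0$ and $u^{(0)}=f/\sigma$. At step $k$, let $i=i_k$ and $y=f+\sum_{j\ne i}x_j$.

(i) If $i\ge1$, solve $(\alpha_iI+A_i)u^{(k)}=y$.

(ii) If $i=0$, solve $B^TBv^{(k)}=B^Ty+\alpha_0g$ and put $u^{(k)}=(y-Bv^{(k)})/\alpha_0$.

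(iii) Replace $x_i$ by $\sigma u^{(k)}-y$.

After every step, $\sigma u^{(k)}=f+\sum_jx_j$. At a common fixed point of all the steps we have $-B^Tu=g$, $x_0=\sigma_0u-Bv$ and $x_i=\sigma_iu-A_iu$ for $i\ge1$. Summation gives $Au+Bv=f$, so the fixed point solves (1.1).

A *sweep* consists of the steps $0,1,\dots,q$. For $A=H+S$ it requires one solve with each of $B^TB$, $\alpha_1I+H$ and $\alpha_2I+S$. In contrast with (1.2), no solve couples two pieces. For $q=1$ the method is a two-parameter Peaceman–Rachford iteration.

The shifts can be computed by a scalar iteration. Define

$$\varphi_i(\alpha)=\frac1{\tau(R_i(\alpha))}-\alpha,\qquad\Phi_i(\sigma_0,\dots,\sigma_q)=\varphi_i\Big(\sum_{j\ne i}\sigma_j\Big).$$

Then (2.1) says that $(\sigma_0,\dots,\sigma_q)$ is a fixed point of $\Phi$.

**Theorem 2.1.** Under Assumption 2.1, the system (2.1) has exactly one solution with all $\alpha_i>0$. The iterates of $\Phi$ converge to $(\sigma_0,\dots,\sigma_q)$ from every positive starting vector. The numbers $\alpha_i,\sigma_i,s_i,\Delta$ lie in $[c,K]$, and $\|C_i\|\le K$. Moreover,

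$$\theta_i=\frac{\sigma_i-\mu_i}{\sigma},\qquad\Delta=\frac1\sigma\sum_{i=1}^q\mu_i,\tag{2.3}$$

where $\mu_0=0$ and $\mu_i=\tau(R_i^TA_iR_i)/\tau(R_i^TR_i)$ for $i\ge1$.

*Proof.* We have $\varphi_0(\alpha)=\alpha m/(n-m)$. For $i\ge1$ and $\alpha>0$, the number $1/\tau(R_i(\alpha))$ is the harmonic mean of

$$\alpha+\operatorname{Re}z+\frac{(\operatorname{Im}z)^2}{\alpha+\operatorname{Re}z}$$

over the eigenvalues $z$ of $A_i$. Hence $\varphi_i\ge0$ and $\varphi_1\ge\mu$. Also $\varphi_i(\alpha)\le L:=\mu^{-1}+\mu^{-3}$ if $i=1$ or $\alpha\ge\mu$. Therefore $\Phi$ maps the box

$$[\mu^2,qL/\mu]\times[\mu,L]\times[0,L]^{q-1}$$

into itself. Brouwer's theorem gives a solution with $c\le\alpha_i\le\sigma\le K$. Since $\|R_i\|\le1/\alpha_i$, we have $\|C_i\|\le K$.

For $i\ge1$ we have $R_i^T=R_i^T(\alpha_iI+A_i)R_i$, and $R_0^T=\alpha_0R_0^TR_0$. Take traces and use $\sigma^2\tau(R_i^TR_i)=1+s_i$. This gives $\sigma=(\alpha_i+\mu_i)(1+s_i)$, which is (2.3). Since $\mu_i\ge0$ and $\mu_1\ge\mu$, we obtain $\Delta\ge c$. Next, $s_0=m/(n-m)$. For $i\ge1$, the identity $\sigma_iI-A_i=C_i(\alpha_iI+A_i)$ gives $\mu^2\le Ks_i$. Thus $s_i\ge c$ and $\sigma_i\ge\sigma\theta_i\ge c$.

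It remains to prove uniqueness and convergence. For $\operatorname{Re}\alpha>0$, the set $\{1/(\alpha+z):\operatorname{Re}z\ge0\}$ is a closed disc with the boundary point 0 removed. It is convex, so $\operatorname{Re}\varphi_i(\alpha)\ge0$. The inequality is strict by the minimum principle, because $\varphi_i(\alpha_i)=\sigma_i>0$. Hence $\Phi$ is a holomorphic self-map of a product of right half-planes.

At the fixed point, the Jacobian has zero diagonal, and its other entries in row $i$ equal $\varphi_i'(\alpha_i)=\tau(C_i^2)$. These have modulus at most $s_i$. Since

$$s_i\sum_{j\ne i}\theta_j<s_i(1-\theta_i)=\theta_i,$$

the Jacobian has spectral radius less than one. The iterates therefore converge to the fixed point on a neighborhood of it. The domain is biholomorphic to a polydisc, so Montel's theorem and the identity theorem extend this convergence to the whole domain. Every positive solution of (2.1) gives a fixed point in that domain, and uniqueness follows. □

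## 3. Convergence analysis of the TBS method

In this section and the next, Assumption 2.1 and the following assumption are in force.

**Assumption 3.1.** We have $A_i=U_iD_iU_i^T$ for $1\le i\le q$ and $B=U_0B_0$. The matrices $U_0,\dots,U_q$ are independent and Haar distributed on the orthogonal group. The data $D_i,B_0,f,g$ are deterministic.

The shifts and the scalars in (2.2) do not depend on the rotations. Given an order $\mathbf i=(i_1,\dots,i_k)$, define $2q+2$ numbers as follows. Start with

$$e_i=\|f\|^2\quad(0\le i\le q),\qquad e_{0'}=\sigma^2g^T(B^TB)^{-1}g,\qquad e_{i'}=0\quad(i\ge1).$$

For $i=i_1,\dots,i_k$ in turn, add $s_ie_i+e_{i'}$ to every $e_j$ with $j\in\{0,\dots,q\}\setminus\{i\}$, and then set $e_i=e_{i'}=0$. With the final values, put

$$E(\mathbf i)=\frac1{\sigma^2\Delta}\sum_{i=0}^q\frac{s_ie_i+e_{i'}}{1+s_i}.\tag{3.1}$$

We first separate the rotations from the deterministic data. Let $\mathcal H$ be the direct sum of $2q+2$ copies of $\mathbb R^n$, called blocks. They are indexed by $p\in\{0,\dots,q,0',\dots,q'\}$, with $p''=p$, and $I_p$ is the projector onto block $p$. For $0\le i\le q$, with sums over unprimed indices, define

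$$\begin{aligned}(\mathcal Uy)_i&=U_iy_{i'},&(\mathcal Cx)_i&=\sum_{j\ne i}x_j,&\mathcal Lx&=\frac1\sigma\sum_jx_j,\\(\mathcal Uy)_{i'}&=U_i^Ty_i,&(\mathcal Cx)_{i'}&=U_i^TC_iU_i\,x_{i'}.&&\end{aligned}$$

The matrix $\mathcal U$ is symmetric and orthogonal. The matrix $\mathcal C$ is deterministic and bounded, and its diagonal blocks have trace zero. Let $b_i=f$, $b_{0'}=-\sigma B_0(B_0^TB_0)^{-1}g$, and $b_{i'}=0$ for $i\ge1$. The fixed point equations of Method 2.1 become

$$y=b+\mathcal C\mathcal Uy,\qquad u=f/\sigma+\mathcal L\mathcal Uy.\tag{3.2}$$

Put $N_{lp}=\|I_l\mathcal CI_{p'}\|_F^2/n$. The nonzero entries of $N$ are $N_{i'i}=s_i$ and $N_{ji'}=1$ for $j\ne i$. They lie in $[c,K]$, and $N$ is irreducible with zero diagonal. Define row vectors $\lambda,h$ and nonnegative matrices $M_p$ by

$$\lambda_i=0,\quad\lambda_{i'}=\frac1{\sigma^2},\qquad h_i=\frac{\theta_i}{\sigma^2\Delta},\quad h_{i'}=\frac{1-\theta_i}{\sigma^2\Delta},\qquad M_p=I+(N-I)\mathbf 1_p\mathbf 1_p^T,$$

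where $\mathbf 1_p$ is a coordinate vector. If $e(0)_p=\|b_p\|^2$, then

$$E(\mathbf i)=h\,M_{i_k'}M_{i_k}\cdots M_{i_1'}M_{i_1}\,e(0).\tag{3.3}$$

Let $M=M_{q'}M_q\cdots M_{0'}M_0$ be the matrix of one sweep, and let $\rho^2$ be its spectral radius.

**Lemma 3.1.** (i) We have $h=\lambda+hN$, and hence $hM_pe=he-\lambda_pe_p$.

(ii) Every vector $\tilde h=hM_{p_t}\cdots M_{p_1}$ satisfies $\tilde h\ge\tilde hN$ and $\max_p\tilde h_p\le K\min_p\tilde h_p$.

(iii) We have $hM\le(1-\Delta)h$ and $\rho^2\le1-\Delta$. The entries of $hM^j$ lie in $[c\rho^{2j},K\rho^{2j}]$.

*Proof.* Part (i) follows from $s_i(1-\theta_i)=\theta_i$ and $\Delta+\sum_{j\ne i}\theta_j=1-\theta_i$.

Suppose $\tilde h\ge\tilde hN$. Multiplication by $M_p$ replaces $\tilde h_p$ by $(\tilde hN)_p$ and leaves the other entries unchanged. Thus $\tilde h\ge\tilde hM_p\ge\tilde hN\ge\tilde hM_pN$, and the first assertion of (ii) follows by induction. It implies $\tilde h_p\ge N_{lp}\tilde h_l$, so irreducibility gives the second.

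During a sweep, an entry of $e\ge0$ does not decrease before its own turn. The amount removed from entry $i'$ is therefore at least $s_ie_i+e_{i'}$. By (i),

$$he-hMe\ge\sigma^{-2}\sum_i(s_ie_i+e_{i'})\ge\Delta\,he.$$

Finally, $\rho^{2j}$ lies between the smallest and the largest of the ratios $(hM^j)_p/h_p$, by the Collatz–Wielandt bounds. Together with (ii), this proves (iii). □

The next lemma shows that (3.2) remains stable when $\mathcal U$ is retained only on a subspace.

**Lemma 3.2.** Let $P$ be an orthogonal projector that commutes with $\mathcal U$ and with every $I_p$. Then $I-\mathcal C\mathcal UP$ is invertible, and its inverse has norm at most $K$.

*Proof.* Let $x=\mathcal UPy$, $d=y-\mathcal Cx$, $Q=I-P$ and $\epsilon^2=\|d\|(\|y\|+\|d\|)$. Consider the quadratic forms

$$F_i(a,a')=\langle\sigma_ia-\alpha_ia',\,a+a'\rangle.$$

Since $x_i=U_i(Py)_{i'}$ and $x_{i'}=U_i^T(Py)_i$, we have $\langle x_i,y_i\rangle=\langle x_{i'},y_{i'}\rangle$ and

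$$F_i(y_i,x_i)=F_i(x_{i'},y_{i'})+\sigma_i\|(Qy)_i\|^2+\alpha_i\|(Qy)_{i'}\|^2.\tag{3.4}$$

Replacing $y$ by $\mathcal Cx$ in the two forms changes them by $O(\epsilon^2)$. Put $\xi=\mathcal Lx$ and $\xi_i=U_i^TR_iU_ix_{i'}$. Direct calculation gives

$$\sum_iF_i((\mathcal Cx)_i,x_i)=\sigma^2\sum_i\langle\sigma_i\xi-x_i,\xi\rangle=0,\qquad F_i(x_{i'},(\mathcal Cx)_{i'})=\sigma^2\langle x_{i'}-\alpha_i\xi_i,\xi_i\rangle.$$

The last expression is zero for $i=0$ and equals $\sigma^2\langle D_i\xi_i,\xi_i\rangle$ for $i\ge1$. Summing (3.4), we get $\|Qy\|+\|\xi_1\|=O(\epsilon)$. For every $i$,

$$\sigma\xi=y_i+x_i+O(\epsilon)=U_i(x_{i'}+y_{i'})+O(\epsilon)=\sigma U_i\xi_i+O(\epsilon).$$

Hence $\xi$ and all $\xi_i$ are $O(\epsilon)$. For $i\ge1$, the same bound follows successively for $x_{i'}=(\alpha_iI+D_i)\xi_i$, for $y_{i'}$ and for $x_i$. It then follows for $x_0=\sigma\xi-\sum_{i\ge1}x_i$, for $y_0$ and for $x_{0'}$. Thus $y=d+\mathcal Cx=O(\epsilon)$, which implies $\|y\|\le K\|d\|$. □

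We reveal the rotations one vector at a time. The $t$th *probe* chooses a block $p_t$ and a unit vector $w_t$ in that block, orthogonal to

$$V_{t-1}=\operatorname{span}\{w_s,z_s:s<t\},$$

and receives the answer $z_t=\mathcal Uw_t$. The choices may depend on earlier answers and on an independent random seed. All the vectors $w_s,z_s$ are orthonormal, and the projector $P_t$ onto $V_t$ commutes with $\mathcal U$ and every $I_p$.

One probe suffices to multiply a known vector by $U_i$ or $U_i^T$. We probe its normalized component orthogonal to $V_{t-1}$, or any admissible vector if that component is zero. Put

$$T=\lfloor3n^{1/8}\rfloor,\qquad\delta=T\sqrt{(\log n)/n}.$$

**Lemma 3.3.** Let $n$ be large and $t\le T$. Let the vector $a$ and the matrix $X$ be determined before $z_t$ is received. With probability at least $1-n^{-6}$,

$$|\langle a,z_t\rangle|\le K\|a\|\delta/T,\qquad|\langle z_t,Xz_t\rangle-\tau(I_{p_t'}XI_{p_t'})|\le K\|X\|\delta/T.$$

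*Proof.* By Haar invariance and induction on $t$, the rotations are conditionally independent and uniform among the orthogonal matrices consistent with the earlier answers. Hence $z_t$ is conditionally uniform on the unit sphere of the part of block $p_t'$ orthogonal to $V_{t-1}$. That subspace has dimension $n'\ge n-T$. The conditional means of the two inner products are therefore $0$ and $\tau(I_{p_t'}XI_{p_t'})+O(T\|X\|/n)$.

A 1-Lipschitz function on this sphere deviates from its mean by more than $s$ with probability at most $2\exp(-cn's^2)$ [19, Theorem 5.1.4]. Our functions have Lipschitz constants at most $\|a\|$ and $2\|X\|$, and the result follows. □

Each sequence of probes below uses $O(T^2)$ instances of Lemma 3.3. They hold simultaneously with probability at least $1-n^{-5}$.

For a fixed sequence of blocks $p_1,p_2,\dots$, define

$$r_0=b,\qquad d_t=I_{p_t}r_{t-1},\qquad r_t=r_{t-1}-d_t+\mathcal C\mathcal Ud_t.\tag{3.5}$$

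If $Y_t=\sum_{s\le t}d_s$, then $r_t=b+\mathcal C\mathcal UY_t-Y_t$. So step $t$ replaces block $p_t$ of $Y_{t-1}$ by the same block of $b+\mathcal C\mathcal UY_{t-1}$. For the sequence $i_1,i_1',i_2,i_2',\dots$ this is Method 2.1, with

$$x_j=(\mathcal UY_{2k})_j,\qquad u^{(k)}=f/\sigma+\mathcal L\mathcal UY_{2k}.$$

The scalar counterpart of (3.5) is $e(t)=M_{p_t}e(t-1)$. We put $a_t=e(t-1)_{p_t}$.

**Lemma 3.4.** Let $n$ be large, let $b\in\mathcal H$ be any deterministic vector, and fix a sequence of at most $T$ blocks. With probability at least $1-n^{-5}$, every set $\mathcal S$ of times satisfies

$$\Big\|\sum_{t\in\mathcal S}d_t\Big\|^2\le4\sum_{t\in\mathcal S}a_t,\qquad\Big\|\mathcal L\mathcal U\sum_{t\in\mathcal S}d_t\Big\|^2\le(1+KT^{5/2}\delta)\sum_{t\in\mathcal S}\lambda_{p_t}a_t.\tag{3.6}$$

*Proof.* Compute each $\mathcal Ud_t$ by one probe. Let $Z$ be the span of all the answers, $P_Z$ its projector, and $J=\sum_tz_tw_t^T$. Then

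$$\mathcal Ud_t=(J+J^T)d_t,\qquad\|J^Td_t\|=\|P_Zd_t\|.$$

Both $J$ and $J^T$ map block $p$ into block $p'$.

We first record four consequences of Lemma 3.3. For all real $\beta$, all $\zeta_p\in I_{p'}Z$ and all $w$ in block $p'$,

$$\|P_Z\mathcal CP_Z\|\le K\delta,\qquad\|P_ZI_lb\|\le K\delta\|b_l\|,\tag{3.7}$$

$$\Big\|\beta I_lb+\sum_pI_l\mathcal C\zeta_p\Big\|^2\le(1+K\delta)\Big(\beta^2\|b_l\|^2+\sum_pN_{lp}\|\zeta_p\|^2\Big),\tag{3.8}$$

$$\sum_{l:N_{lp}>0}\frac{\|P_ZI_l\mathcal Cw\|^2}{N_{lp}}\le(1+K\delta)\|w\|^2,\tag{3.9}$$

$$\Big\|\mathcal L\sum_p\zeta_p\Big\|^2\le(1+K\delta)\sum_p\lambda_p\|\zeta_p\|^2.\tag{3.10}$$

Indeed, an inner product involving two different answers is $O(\delta/T)$, by Lemma 3.3 applied to the later one. Also $\langle z_t,\mathcal Cz_t\rangle=O(\delta/T)$, since the diagonal blocks of $\mathcal C$ have trace zero. Together with the bound on $\langle I_lb,z_t\rangle$, this gives (3.7). For the same reason, each of the following families has Gram matrix within $K\delta$ of the identity in norm, where terms with zero denominator are omitted:

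- for fixed $l$, the vectors $I_lb/\|b_l\|$ and $I_l\mathcal Cz_t/\sqrt{N_{lp_t}}$;
- for fixed $p$, the vectors $I_{p'}\mathcal C^Tz_t/\sqrt{N_{p_t'p}}$;
- the vectors $\mathcal Lz_t/\sqrt{\lambda_{p_t}}$.

These give (3.8), (3.9) and (3.10), respectively.

Write $s\to t$ if $t$ is the first time after $s$ at which block $p_t$ is visited and $N_{p_tp_s}>0$. Each $s$ has at most one such successor in each block. Let $b^t=I_{p_t}b$ if $t$ is the first visit to $p_t$, and $b^t=0$ otherwise. Then

$$d_t=b^t+\sum_{s\to t}I_{p_t}\mathcal C(J+J^T)d_s,\qquad a_t=\|b^t\|^2+\sum_{s\to t}N_{p_tp_s}a_s.\tag{3.11}$$

By induction, $a_t=0$ implies $d_t=0$, and we omit such times. Let $\Lambda_t\ge1$ be the least number such that

$$\Big\|\sum_{s\le t,\ p_s=p}\beta_sd_s\Big\|^2\le\Lambda_t^2\sum_{s\le t,\ p_s=p}\beta_s^2a_s$$

for all $p$ and all real $\beta_s$. Let $X_t^2=\sum_{s\le t}\|P_Zd_s\|^2/a_s$. Thus $\Lambda_0=1$ and $X_0=0$. We claim that

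$$\Lambda_t\le(1+K\delta)\Lambda_{t-1}+KX_{t-1},\qquad X_t\le(1+K\delta)X_{t-1}+K\sqrt T\,\delta\,\Lambda_{t-1}.\tag{3.12}$$

For the first inequality, fix a block $l$ and coefficients $\beta_j$ for the times $j\le t$ with $p_j=l$. Let $\beta$ be the coefficient of the first visit. Put $\tilde\beta_s=\beta_j$ if $s\to j$ for one of these times, and $\tilde\beta_s=0$ otherwise. With $\eta_p=\sum_{s<t,\ p_s=p}\tilde\beta_sd_s$, (3.11) gives

$$\sum_j\beta_jd_j=\Big(\beta I_lb+\sum_pI_l\mathcal CJ\eta_p\Big)+\sum_pI_l\mathcal CJ^T\eta_p,$$

$$\Omega^2:=\sum_j\beta_j^2a_j=\beta^2\|b_l\|^2+\sum_sN_{lp_s}\tilde\beta_s^2a_s.$$

By (3.8), the term in parentheses has norm at most $(1+K\delta)\Lambda_{t-1}\Omega$. The other term has norm at most $K\sum_s|\tilde\beta_s|\,\|P_Zd_s\|\le KX_{t-1}\Omega$. This proves the first inequality.

For the second, apply $P_Z$ to (3.11) at a time $j\le t$. By (3.7), the terms containing $b^j$ and $J$ contribute at most $K\delta\Lambda_{t-1}\sqrt{a_j}$. For the remaining terms, the Cauchy–Schwarz inequality gives

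$$\frac1{a_j}\Big\|\sum_{s\to j}P_ZI_{p_j}\mathcal CJ^Td_s\Big\|^2\le\sum_{s\to j}\frac{\|P_ZI_{p_j}\mathcal CJ^Td_s\|^2}{N_{p_jp_s}a_s}.$$

Sum over $j\le t$. The successors of each $s$ lie in different blocks, so (3.9) bounds the sum by $(1+K\delta)X_{t-1}^2$. Minkowski's inequality completes the proof of (3.12).

Now $T^{5/2}\delta=O(n^{-1/16}\sqrt{\log n})$. Induction in (3.12) therefore gives

$$X_t\le KT^{3/2}\delta,\qquad\Lambda_t\le1+KT^{5/2}\delta\le2.$$

The first bound in (3.6) follows because different blocks are orthogonal. For the second, only times with $\lambda_{p_t}>0$ contribute. Write $\mathcal Ud_t=Jd_t+J^Td_t$. Estimate the first part by (3.10) and the bound on $\Lambda_t$, and the second by the Cauchy–Schwarz inequality and the bound on $X_t$. □

**Theorem 3.1.** Let Assumptions 2.1 and 3.1 hold, and let $n$ be large. For each fixed order $\mathbf i$ of length $k\le n^{1/8}$, with probability at least $1-n^{-5}$,

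$$\|u-u^{(k)}\|^2\le(1+n^{-1/20})E(\mathbf i).$$

*Proof.* Append $\lceil2\Delta^{-1}\log n\rceil$ sweeps to $\mathbf i$, and let $t_*\le T$ be the length of the resulting sequence of blocks. By (3.2) and (3.5),

$$u-u^{(k)}=\mathcal L\mathcal U\sum_{2k<t\le t_*}d_t+\mathcal L\mathcal U(I-\mathcal C\mathcal U)^{-1}r_{t_*}.$$

Lemma 3.1 gives

$$\sum_{2k<t\le t_*}\lambda_{p_t}a_t=he(2k)-he(t_*)\le E(\mathbf i),\qquad he(t_*)\le n^{-2}E(\mathbf i).$$

By (3.6), the first term has squared norm at most $(1+KT^{5/2}\delta)E(\mathbf i)$.

Let $\mathcal S_l$ be the set of times $t$ after the last visit to $l$ with $N_{lp_t}>0$. Then

$$I_lr_{t_*}=I_l\mathcal C\mathcal U\sum_{t\in\mathcal S_l}d_t,\qquad e(t_*)_l=\sum_{t\in\mathcal S_l}N_{lp_t}a_t.$$

So (3.6) gives $\|r_{t_*}\|^2\le Kn^{-2}E(\mathbf i)$. Lemma 3.2 with $P=I$ now bounds the second term, and the result follows. □

**Corollary 3.1.** Under the assumptions of Theorem 3.1, let $\mathcal T$ be the iteration matrix of one sweep, acting on $(x_0,\dots,x_q)$. With probability at least $1-n^{-3}$, its spectral radius is at most

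$$\rho+Kn^{-1/8}\log n<1.$$

On this event the cyclic method converges for all right-hand sides and all starting vectors. For $q=2$,

$$\rho^2=\tfrac12\Big(\chi+\sqrt{\chi^2+4s_0s_1s_2}\Big),\qquad\chi=s_0s_1+s_0s_2+s_1s_2+s_0s_1s_2.\tag{3.13}$$

*Proof.* Run (3.5) cyclically with $b$ supported on the primed blocks, and let $\mathbf x^j$ be $(x_0,\dots,x_q)$ after $j$ sweeps. Then $\mathbf x^{j+1}-\mathbf x^j=\mathcal T^j\mathbf x^1$. The map $b\mapsto\mathbf x^1$ has an inverse of norm at most $K$, namely

$$b_{i'}=U_i^T\Big(\mathbf x^1_i-C_i\sum_{l<i}\mathbf x^1_l\Big).$$

Take $j=\lfloor T/(2q+2)\rfloor-1$. By Lemmas 3.1 and 3.4, $\|\mathcal T^j\mathbf x^1\|\le K\rho^j\|b\|$ with probability at least $1-n^{-5}$. A union bound over the $(q+1)n$ coordinate vectors $b$ gives $\|\mathcal T^j\|\le K\sqrt n\,\rho^j$. Taking $j$th roots proves the first assertion.

For $q=2$, let $\gamma_i$ be the amount $s_ie_i+e_{i'}$ passed on by piece $i$ in one sweep. In the next sweep the amounts are

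$$\gamma_0^+=s_0(\gamma_1+\gamma_2),\qquad\gamma_1^+=s_1(\gamma_2+\gamma_0^+),\qquad\gamma_2^+=s_2(\gamma_0^++\gamma_1^+).$$

The map $(\gamma_1,\gamma_2)\mapsto(\gamma_1^+,\gamma_2^+)$ has a positive matrix with trace $\chi$ and determinant $-s_0s_1s_2$. At the end of a sweep, $(e_0,e_1,e_2)=(\gamma_1+\gamma_2,\gamma_2,0)$ and the primed entries vanish. So the Perron root of this matrix is $\rho^2$. □

## 4. The optimality of the TBS method

A *call to piece $i$* consists of one product with $U_i^T$ followed by one product with $U_i$, applied to vectors of the algorithm's choice. An *algorithm* knows $D_1,\dots,D_q,B_0,f,g$, has an independent random seed, and learns about the rotations only through calls. Between products it may perform any measurable computation, and it may choose each piece adaptively.

One call to piece $i\ge1$ can apply $A_i$, $A_i^T$, a shifted inverse, or any other real matrix function of $A_i$. One call to piece 0 can apply $B^T$ and then $B$. All operations with $B^TB=B_0^TB_0$ are free.

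The model thus contains Method 2.1, the Uzawa-HSS method with a pressure preconditioner built from $B^TB$, and their Krylov accelerations. It contains the SFHSS method if the coupled system is solved by an inner iteration built from such calls, and these calls are counted. It does not contain incomplete factorizations of a coupled matrix.

**Theorem 4.1.** Let Assumptions 2.1 and 3.1 hold, and let $n$ be large. Suppose an algorithm makes $k\le n^{1/8}$ calls and returns $\hat u$. Let $\mathbf i$ be the possibly random order of its calls. With probability at least $1-n^{-5}$,

$$\|u-\hat u\|^2\ge(1-n^{-1/20})E(\mathbf i).$$

*Proof.* Simulate the algorithm by $2k$ probes. We will append $O(\log n)$ probes of our own, and we work on the event that all the estimates taken from Lemma 3.3 hold.

The matrix $\mathcal UP_t$ is known after $t$ probes. By Lemma 3.2, so are the uniquely defined vectors

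$$y_t=b+\mathcal C\mathcal UP_ty_t,\qquad\bar r_t=(I-P_t)y_t,\qquad\bar u_t=f/\sigma+\mathcal L\mathcal UP_ty_t.$$

In this proof the subscript $t$ denotes time. Put $\bar e(t)_p=\|I_p\bar r_t\|^2$, so that $\bar e(0)=e(0)$. The solution $y$ of (3.2) satisfies $y-y_t=(I-\mathcal C\mathcal U)^{-1}\mathcal C\mathcal U\bar r_t$. Hence

$$\|u-\bar u_t\|\le K\|\bar r_t\|.\tag{4.1}$$

*Step 1: the effect of one probe.* Abbreviate $w=w_t$, $z=z_t$, $p=p_t$ and $r=\bar r_{t-1}$. Let $\beta_t=\langle w,r\rangle$, so that $\beta_t^2\le\bar e(t-1)_p$. We have $\mathcal UP_t=\mathcal UP_{t-1}+zw^T+wz^T$. For $\tilde y=y_{t-1}+\beta_t\mathcal Cz$, this gives

$$b+\mathcal C\mathcal UP_t\tilde y-\tilde y=\langle z,r\rangle\mathcal Cw+\beta_t\,\mathcal C\mathcal UP_t\mathcal Cz.$$

Lemma 3.3 gives $|\langle z,r\rangle|\le K\delta\|r\|$. It also gives $\|P_t\mathcal Cz\|\le K\delta$, because every basis vector of $V_t$ other than $z$ is determined before $z$, and the diagonal blocks of $\mathcal C$ have trace zero. By Lemma 3.2, $y_t=\tilde y+O(\delta\|r\|)$. Consequently,

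$$\bar r_t=r-\beta_tw+\beta_t\mathcal Cz+O(\delta\|r\|),\qquad\bar u_t=\bar u_{t-1}+\beta_t\mathcal Lz+O(\delta\|r\|).\tag{4.2}$$

The vector $r-\beta_tw$ is determined before $z$. Taking squared norms in each block and using Lemma 3.3 again, we obtain

$$\bar e(t)=\bar e(t-1)+\beta_t^2(N-I)\mathbf 1_p+O(\delta\|r\|^2).\tag{4.3}$$

The errors in (4.2) and (4.3) scale with the current vector $r$, however small it has become.

*Step 2: comparison with the scalar recursion.* Set $h^{2k}=h$ and $h^{t-1}=h^tM_{p_t}$ for $1\le t\le2k$. By Lemma 3.1(ii), $h^t(N-I)\le0$. Since $\beta_t^2\le\bar e(t-1)_{p_t}$, (4.3) yields

$$h^t\bar e(t)\ge h^{t-1}\bar e(t-1)-K\delta\,\big(\max_ph^t_p\big)\|\bar r_{t-1}\|^2.$$

The vectors $h^t$ and $h^{t-1}$ differ in at most one entry. So Lemma 3.1(ii) also gives $\max_ph^t_p\le K\min_ph^{t-1}_p$. Thus $h^t\bar e(t)\ge(1-K\delta)h^{t-1}\bar e(t-1)$. With $G_t=h\bar e(t)$, (3.3) now gives

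$$G_{2k}\ge(1-KT\delta)E(\mathbf i).\tag{4.4}$$

*Step 3: the error of the output.* Append $\lceil4\Delta^{-1}\log n\rceil$ sweeps through the blocks $0,0',\dots,q,q'$, ending at a time $t_*\le T$. In these sweeps choose $w_t$ parallel to $I_{p_t}\bar r_{t-1}$, or arbitrarily if this vector is zero. Then $\beta_t^2=\bar e(t-1)_{p_t}$.

By (4.3) and Lemma 3.1(iii), each sweep multiplies $G_t$ by at most $1-\Delta+K\delta\le1-\Delta/2$. Hence $G_{t_*}\le n^{-2}G_{2k}$.

For $t>2k$, the vector $\bar u_{t-1}-\hat u$ is determined before $z_t$, and $\|\mathcal Lz_t\|^2=\lambda_{p_t}$. Put $W_t=\|\bar u_t-\hat u\|^2$. From (4.2), (4.3) and Lemmas 3.1(i) and 3.3,

$$\begin{aligned}W_t&=W_{t-1}+\beta_t^2\lambda_{p_t}+O\big(\delta(W_{t-1}+G_{t-1})\big),\\G_t&=G_{t-1}-\beta_t^2\lambda_{p_t}+O(\delta G_{t-1}).\end{aligned}$$

Each probe therefore changes $W_t+G_t$ by a factor $1+O(\delta)$. It follows that

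$$W_{t_*}\ge(1-KT\delta)G_{2k}-G_{t_*}.$$

By (4.1), $\|u-\bar u_{t_*}\|\le Kn^{-1}\sqrt{G_{2k}}$. The triangle inequality and (4.4) give $\|u-\hat u\|^2\ge(1-KT\delta)E(\mathbf i)$. Since $T\delta=O(n^{-1/4}\sqrt{\log n})$, the theorem follows. □

**Corollary 4.1.** Under the same assumptions, let $E_k^*$ be the minimum of $E(\mathbf i)$ over all orders of length $k\le n^{1/8}$. Every algorithm with $k$ calls has squared error at least $(1-n^{-1/20})E_k^*$. The TBS method with a minimizing order has squared error at most $(1+n^{-1/20})E_k^*$. Each statement holds with probability at least $1-n^{-5}$.

*Proof.* A minimizing order does not depend on the rotations. Apply Theorems 3.1 and 4.1. □

**Remark 4.1.** Theorem 4.1 applies to the TBS method itself, so its squared error is $(1+o(1))E(\mathbf i)$. By Lemma 3.1(iii), its error after $j\le n^{1/8}/(q+1)$ sweeps lies between $c\rho^j\|b\|$ and $K\rho^j\|b\|$ with high probability. An immediate repetition of a call does not change $E$. Several consecutive solves with one piece are therefore worth no more than one solve with the shift from (2.1).

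## 5. The dependence on the viscosity

We now take $q=2$, $A_1=\nu H$ and $A_2=S$ with $0<\nu\le1$. We retain Assumption 3.1 and suppose that:

(a) $H$ is symmetric with spectrum in $[\mu,1/\mu]$, and $\|H-\tau(H)I\|_F\ge\mu\sqrt n$;

(b) $S$ is skew-symmetric of rank at least $\mu n$, and its nonzero singular values lie in $[\mu,1/\mu]$;

(c) $B$ has rank $m$, $\mu\le m/n\le1-\mu$, $f\ne0$ and $g=0$.

Define

$$\omega=\frac{m+\operatorname{rank}S-n}{n},\qquad\Gamma=\begin{cases}\max\{\nu^{-2/3},\ \omega^{1/2}\nu^{-1}\},&\omega\ge0,\\[2pt]\min\{\nu^{-2/3},\ |\omega|^{-1}\},&\omega<0.\end{cases}$$

In this section $c$, $K$ and the constants in $\asymp$ depend only on $\mu$, and not on $\nu$.

**Theorem 5.1.** Assume (a)–(c) and Assumption 3.1. Let $0<\varepsilon\le\mu/20$ and $n\ge n_0(\mu,\nu,\varepsilon)$. Each of the following statements holds with probability at least $1-n^{-3}$.

(i) The cyclic TBS method attains $\|u-u^{(k)}\|\le\varepsilon\|u\|$ within $K\Gamma\log(1/\varepsilon)$ sweeps.

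(ii) Any given algorithm that makes at most $n^{1/8}$ calls, of which at most $c\Gamma\log(1/\varepsilon)$ are calls to the constraint, has $\|u-\hat u\|>\varepsilon\|u\|$.

*Proof.* Assumption 2.1 holds with $\nu\mu^2$ in place of $\mu$. So Theorems 3.1 and 4.1 apply once $n$ is large in terms of $\mu$ and $\nu$.

We first show that $\Delta\asymp1/\Gamma$. The trace equation of piece 0 gives $\theta_0=\sigma_0/\sigma=m/n$. Hence $\alpha_2=\sigma_0+\sigma_1\in[\mu\sigma,\sigma]$. Both $\sigma_1$ and $\mu_1$ lie in $[\mu\nu,\nu/\mu]$, and $\mu_2=0$. Put $\xi=\sigma_1/\sigma$. By (2.3),

$$\Delta\asymp\xi\asymp\nu/\sigma.$$

Let $\varsigma_j$ be the nonzero singular values of $S$. The trace equation of piece 2 gives

$$\theta_2=\frac{\sigma_2}\sigma=\frac1n\sum_j\frac{\varsigma_j^2}{\alpha_2^2+\varsigma_j^2}.$$

From $m/n+\xi+\theta_2=1$ we obtain $\mu\le K/\sigma+K/\sigma^2$. Thus $\sigma\le K$, and so $\theta_2\asymp1$. The same identity gives

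$$\omega+\xi=\frac{\operatorname{rank}S}n-\theta_2=\frac1n\sum_j\frac{\alpha_2^2}{\alpha_2^2+\varsigma_j^2}\asymp\sigma^2\asymp\frac{\nu^2}{\xi^2}.\tag{5.1}$$

If $\omega\ge0$, then $\xi^2(\omega+\xi)\asymp\nu^2$, so $1/\xi\asymp\max\{\nu^{-2/3},\omega^{1/2}\nu^{-1}\}$. If $\omega<0$, then $\xi\asymp|\omega|+\nu^2/\xi^2$, so $\xi\asymp\max\{|\omega|,\nu^{2/3}\}$. In both cases $\Delta\asymp1/\Gamma$.

Put $\bar E=\|f\|^2/(\sigma^2\Delta)$. For the empty order, $E=(1-\Delta)\bar E\ge\mu\bar E$. Theorem 4.1 with $k=0$ and $\hat u=0$, and Theorem 3.1 with $k=0$, give

$$\tfrac12\mu\bar E\le\|u\|^2\le9\bar E.\tag{5.2}$$

After $j$ sweeps, $E\le(1-\Delta)^j\bar E$ by Lemma 3.1(iii). Theorem 3.1 and (5.2) prove (i).

For (ii), pad the algorithm with calls to piece 1 so that its number of calls is fixed. Since $g=0$, the primed entries in the recursion for (3.1) vanish between calls. Consider

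$$\Psi=(\theta_0+\Delta)e_0+\theta_1e_1+\theta_2e_2.$$

The weights sum to one, so initially $\Psi=\|f\|^2$. A call to piece $i\in\{1,2\}$ changes $\Psi$ by $(s_i(1-\theta_i)-\theta_i)e_i=0$. A call to piece 0 replaces the term $(\theta_0+\Delta)e_0$ by $s_0(\theta_1+\theta_2)e_0$. It therefore multiplies $\Psi$ by at least

$$\frac{s_0(\theta_1+\theta_2)}{\theta_0+\Delta}=\Big(1+\frac\Delta{\theta_0}\Big)^{-1}\Big(1+\frac\Delta{\theta_1+\theta_2}\Big)^{-1}\ge\exp(-K\Delta).$$

Also $\sigma^2\Delta E=\sum_i\theta_ie_i\ge\theta_0\Psi\ge\mu\Psi$. Hence every order with at most $j$ calls to piece 0 has $E\ge\mu\exp(-K\Delta j)\bar E$. By Theorem 4.1 and (5.2),

$$\frac{\|u-\hat u\|^2}{\|u\|^2}\ge\frac\mu{18}\exp(-K\Delta j).$$

This exceeds $\varepsilon^2$ when $K\Delta j\le\log(1/\varepsilon)$, which proves (ii). □

**Remark 5.1.** For fixed $\omega<0$, $\omega=0$ and $\omega>0$, the quantity $\Gamma$ has order $1$, $\nu^{-2/3}$ and $\nu^{-1}$, respectively. In particular, a nonsingular $S$ gives $\Gamma\asymp\nu^{-1}$. Without the constraint, HSS with the shift $\nu\sqrt{\lambda_{\min}(H)\lambda_{\max}(H)}$ has a convergence factor bounded below one independently of $\nu$ [2]. In this model the loss of robustness is therefore caused by the constraint.

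The random instances have the prescribed spectra. So for $\omega\ge0$, no method in the class of Section 4 can have an iteration bound, uniform in $\nu$ and $n$, that rests only on the separate spectra of $H$, $S$ and $B^TB$. This does not conflict with the tables in [6], which count outer iterations around a coupled solve for particular discretized flows.

## 6. Conclusions

For randomly oriented pieces satisfying Assumption 2.1, the trace equations (2.1) give optimal shifts. With these shifts, a method without inner products attains the least possible error, up to a factor $1+o(1)$, for every order of at most $n^{1/8}$ calls. For the three pieces of the shift-HSS splitting, the cyclic convergence factor is (3.13), and the dependence on the viscosity changes at $m+\operatorname{rank}S=n$.

Discretized flow operators are not randomly oriented, and we make no claim about the convergence of the TBS method for them. Extending the analysis to structured orientations, and describing the order that minimizes (3.1) in closed form, are left open.
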